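\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dig}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Is Randomness Needed to Break the Square-Root Bottleneck for Chirps and Polynomial Phases?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuppinger, Durisi, and B\"olcskei, 2010, showed that in the union of $M+1$ mutually unbiased bases one can recover on the order of $M/\log M$ nonzero entries, provided that their values, and their positions in all but one basis, are random. We prove that for odd prime $M$ no randomness is needed. A deterministic polynomial-time algorithm recovers every vector with at most $(M+1)/4$ nonzero entries, and beyond this level uniqueness fails. This is the quadratic case of a result for the dictionary of spikes and all $M^r$ polynomial phases of degree at most $r$, where the algorithm reaches about $M/(2r)$. It rests on an extension of Chebotar\"ev's theorem to every degree: a nontrivial combination of $k$ such phases has at most $r(k-1)$ zeros. The price is precision. Polynomially many bits per measurement suffice for arbitrary complex coefficients, and linearly many are necessary.
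\end{abstract}

\section{Introduction}
Sparse recovery asks for a coefficient vector $\bx\in\C^N$ with few nonzero entries, given $\by=\bD\bx$ and a dictionary $\bD\in\C^{M\times N}$ with unit-norm columns. Ideally one solves
\[
(\mathrm{P0})\quad \text{minimize }\norm{\bx}_0\quad\text{subject to }\by=\bD\bx .
\]
For general $\bD$ this problem is NP-hard~\cite{natarajan}. Its usual substitute is basis pursuit (BP),
\[
(\mathrm{P1})\quad \text{minimize }\norm{\bx}_1\quad\text{subject to }\by=\bD\bx .
\]
The $k$-sparse vectors have distinct images exactly when $2k$ is less than the \emph{spark} of $\bD$, the size of a smallest dependent set of columns. BP is guaranteed to find them when $k<(1+1/d)/2$, where the \emph{coherence} $d$ is the largest modulus of an inner product of two distinct columns~\cite{donohoelad,gribonval}. For $N\ge2M$ this guarantee never exceeds order $\sqrt M$, which is the \emph{square-root bottleneck}. Thresholds of order $M/\log N$ become available if $\bx$ is random~\cite{candesromberg,tropp}.

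Kuppinger, Durisi, and B\"olcskei~\cite{kdb} asked which part of this randomness can be removed. Their example is the union of $M+1$ mutually unbiased bases (MUBs). They show that the positions in one basis may be arbitrary, while the positions in the other $M$ bases, and all the values, remain random. It is then natural to ask whether the remaining randomness is required by the recovery problem or only by BP.

We answer this question in prime dimension for a family of dictionaries that begins with that example. Let $M=p$ be an odd prime and $\zeta=e^{2\pi\mathrm{i}/p}$. Let $\cP_r$ be the set of polynomials over $\F_p$ of degree at most $r$ with zero constant term. We call $t\mapsto\zeta^{P(t)}$ a \emph{polynomial phase}. For $2\le r<p$, put
\begin{equation}\label{eq:dict}
\bD=[\bA\ \ \bB],\quad \bA=\mathbf I_p,\quad
\bB=\big[p^{-1/2}\zeta^{P(t)}\big]_{t\in\F_p,\,P\in\cP_r}.
\end{equation}
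Then $N=p+p^r$, and $d\le(r-1)/\sqrt p$ by Weil's bound~\cite{weil}. For $r=2$, $\bD$ is the standard set of $p+1$ MUBs~\cite{wootters}, and the columns of $\bB$ are the discrete chirps.

\paragraph*{Contributions}
First, we show that a nontrivial combination of $k$ columns of $\bB$ has at most $r(k-1)$ zero entries. Hence the spark of $\bD$ is at least $\lceil p/r\rceil+1$. Equality holds whenever $r$ divides $p-1$, so the spark of the $p+1$ MUBs is $(p+3)/2$.

Second, we give a deterministic algorithm that solves (P0) whenever $2\norm{\bx}_0\le\lceil p/r\rceil$. It runs in polynomial time for each fixed $r$. Positions and values are arbitrary, and the threshold is of larger order than the one known from~\cite{kdb} for random vectors. The algorithm also works from any sufficiently large set of rows, and from finite-precision measurements.

It does not provide stability in the usual sense, and we show that at this sparsity no algorithm can. Nor does the result extend to all incoherent dictionaries, since it is false in square dimensions.

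\paragraph*{Notation}
We identify $\F_p$ with $\{0,\dots,p-1\}$ and write $\bx_a$, $\bx_b$ for the parts of $\bx$ that multiply $\bA$ and $\bB$. Throughout, $\Omega\subseteq\F_p$ is an arbitrary set of $n$ rows, and $\bD_\Omega$ is the corresponding submatrix. Vectors indexed by $\Omega$ are also treated as functions of $t\in\Omega$. We set $m_+=\max\{m,0\}$ and $\deg0=-\infty$. Constants in $O(\cdot)$ are absolute.

Let $K=\Q(\zeta)$ and $\varpi=\zeta-1$. An element of $K$ is stored through its rational coordinates $u_l$ in the basis $1,\varpi,\dots,\varpi^{p-2}$. Since $\varpi$ is a root of an Eisenstein polynomial,
\[
\nu\Big(\sum_l u_l\varpi^l\Big)=\min_l\{(p-1)\,\mathrm{ord}_p(u_l)+l\}
\]
is a discrete valuation on $K$. Its ring $\cO=\{c:\nu(c)\ge0\}$ has residue field $\F_p$, and $\overline c$ denotes the residue of $c\in\cO$. For a function $f$ on $\Omega$ we put $\nu(f)=\min_t\nu(f(t))$. Valuations, residues, and solutions of linear systems over $K$ are computable in polynomial time.

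\section{Brief Review of Previous Relevant Results}
For the MUB dictionary, the main theorem of~\cite{kdb}, which builds on~\cite{tropp}, takes the following form.

\begin{thm}[\cite{kdb}]\label{thm:kdb}
Let $r=2$ and $n_a+n_b\le c\,p/\log N$ for a suitable absolute constant $c>0$. Let $\bx_a$ have an arbitrary support of size $n_a$, and $\bx_b$ a uniformly random support of size $n_b$. Suppose that the nonzero values are jointly continuous and have i.i.d.\ uniform arguments. Then, with probability at least $1-3/N$, both (P0) and (P1) have $\bx$ as their only solution.
\end{thm}

\paragraph*{Interpretation of Theorem~\ref{thm:kdb}}
The theorem leaves open whether the exceptional vectors are determined by their measurements at all. The same is true of the average-case guarantees for dedicated chirp decoders~\cite{applebaum,calderbank}.

To our knowledge, all earlier worst-case recovery guarantees for~\eqref{eq:dict} are of order at most $\sqrt p$. Explicit restricted isometries reach sparsity $p^{1/2+\varepsilon}$, for a small $\varepsilon>0$, on a specially selected subset of the chirps~\cite{bourgain}. They reach $M^{2/3-o(1)}$ for other matrices~\cite{kummerle}. Those results include stability. Prony's method reaches $M/2$ for Vandermonde matrices, and its adaptation to spikes and sines in~\cite{dragotti} requires $n_an_b<M/2$.

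The closest algebraic result is Chebotar\"ev's theorem, which states that every minor of $[\zeta^{bt}]_{b,t\in\F_p}$ is nonzero~\cite{stevenhagen}. Equivalently, a nontrivial combination of $k$ \emph{linear} phases has at most $k-1$ zeros, which is Tao's uncertainty principle~\cite{tao}. It applies to any two of the $p+1$ MUBs~\cite{fiorentino}. Li~\cite{li} recently determined the least total support of a single vector expanded in each of the $p+1$ bases. That result concerns the zeros of $\bD^H\by$, whereas we need the null space of $\bD$ and a decoder.

Several of our tools are classical. Reduction modulo $\varpi$ comes from the proofs of Chebotar\"ev's theorem~\cite{stevenhagen,tao,frenkel}. Appendix~\ref{app:zeros} is a Newton polygon argument, and the truncated exponential in it is familiar from Dwork's work~\cite{dwork}. Working one digit at a time is standard for recurrences and codes modulo prime powers~\cite{reeds}. Appendix~\ref{app:round} adapts the use of Diophantine approximation in~\cite{franktardos}.

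\section{Main Results}
We begin with the extension of Chebotar\"ev's theorem.

\begin{thm}\label{thm:zeros}
If $r(k-1)<n$, then any $k$ distinct phases $\zeta^P$, $P\in\cP_r$, are linearly independent over $\C$ as functions on $\Omega$. Equivalently, a nontrivial combination of $k$ of them has at most $r(k-1)$ zeros in $\F_p$.
\end{thm}

Fix integers $n_a\ge0$ and $n_b\ge1$. Call $\bx\in\C^N$ \emph{admissible} if $\norm{\bx_a}_0\le n_a$, $\norm{\bx_b}_0\le n_b$, and $\bx_a$ is supported in $\Omega$. Below, $\beta$ denotes the bit length of the input.

\begin{thm}\label{thm:main}
Suppose that
\begin{equation}\label{eq:cond}
r(2n_b-1)+2n_a<n .
\end{equation}
Then $\bD_\Omega$ is injective on admissible vectors. Moreover, there are deterministic algorithms using $(p+\beta)^{O(r)}$ bit operations that do the following for every admissible $\bx$.
\begin{enumerate}
\item[i)] Given $\by=\bD_\Omega\bx$ with entries in $K$, return $\bx$ exactly.\footnote{The output is $\bx_a$ and $\bx_b/\sqrt p$, whose entries lie in $K$.}
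\item[ii)] Given a rational $\delta>0$ and $\tilde\by\in\Q(\mathrm i)^\Omega$ with $\norm{\tilde\by-\bD_\Omega\bx}_\infty\le\delta$, return $\hat\bx$ with
\[
\operatorname{supp}\hat\bx\subseteq\operatorname{supp}\bx,\qquad
\norm{\hat\bx-\bx}_\infty\le2^{O(p^4)}\delta .
\]
\end{enumerate}
Conversely, if $r$ divides $p-1$, $\Omega=\F_p$, and~\eqref{eq:cond} fails, then two distinct admissible vectors have the same image.
\end{thm}

The proofs rest on two lemmas. A \emph{$k$-term sum of degree $j$} is an expression $f=\sum_{P\in\cP_j}c_P\zeta^P$ with $c_P\in K$ and at most $k$ nonzero coefficients, regarded as a function on $\Omega$. The first lemma, proved in Appendix~\ref{app:zeros}, says that the leading $\varpi$-adic digit of such a sum is a Reed--Solomon codeword.

\begin{lem}\label{lem:lead}
Let $r(k-1)<n$, and let $f$ be a $k$-term sum of degree $r$ with some $c_P\ne0$. Then $f\neq0$ on $\Omega$, and the residue of $\varpi^{-\nu(f)}f$ is given by a polynomial over $\F_p$ of degree at most $r(k-1)$.
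\end{lem}

Later digits have larger and larger degree. The second lemma says that their high-degree part can be predicted from the earlier digits, without knowing which phases occur. It is our main technical result and is proved in Appendix~\ref{app:pred}.

\begin{lem}\label{lem:pred}
Let $k\ge1$ and $r(2k-1)<n$. From $z\in K^\Omega$ and $\theta\in\Z$ one can compute, in time $(p+\beta+|\theta|)^{O(r)}$, a function $h\in K^\Omega$ and numbers $\hat c_P\in K$ such that every $k$-term sum $f=\sum c_P\zeta^P$ of degree $r$ with $\nu(f-z)\ge\theta$ satisfies:
\begin{enumerate}
\item[a)] $\nu(f-h)\ge\theta$, and the residue of $\varpi^{-\theta}(f-h)$ is given by a polynomial of degree at most $r(2k-1)$;
\item[b)] $\nu(c_P-\hat c_P)\ge\theta-2kr$ for all $P\in\cP_r$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:zeros}]
Lemma~\ref{lem:lead} gives independence over $K$. A matrix over $K$ has the same rank over $\C$.
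\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If two admissible vectors have the same image, their difference gives a combination of at most $2n_b$ phases that vanishes on at least $n-2n_a>r(2n_b-1)$ points. By Theorem~\ref{thm:zeros} this combination is trivial, and so the vectors coincide. For the same reason, the columns used by an admissible vector are linearly independent.

For i), assume $\by\ne\mathbf 0$ and write $\by=f+u$, with $f=\sum c_P\zeta^P$ and $u=\bx_a$. By independence, all $c_P$ and $u(t)$ lie in $K$. We have $\nu(f)\ge\nu(\by)$. Otherwise the residue of $\varpi^{-\nu(f)}f$ would vanish on at least $n-n_a>r(n_b-1)$ points, contradicting Lemma~\ref{lem:lead}.

Start with $z=0$ and $\theta=\nu(\by)$, so that $\nu(f-z)\ge\theta$. Apply Lemma~\ref{lem:pred} with $k=n_b$, and let $q$ be the unknown polynomial in part a). Form the word whose entry at $t\in\Omega$ is the residue of $\varpi^{-\theta}(y(t)-h(t))$, or zero if this element is not in $\cO$. The word agrees with $q$ outside the support of $u$.

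Polynomials of degree at most $r(2n_b-1)$ form a Reed--Solomon code on $\Omega$ of minimum distance $n-r(2n_b-1)>2n_a$. Such codes can be decoded up to half their distance in polynomial time~\cite{roth}, so we obtain $q$. Lift $q$ to integer coefficients, replace $z$ by $h+\varpi^\theta q$ reduced modulo $\varpi^{\theta+1}$, and increase $\theta$ by one. Again $\nu(f-z)\ge\theta$, and we repeat.

In each round, select the $n_b$ phases with the smallest $\nu(\hat c_P)$ and the $n_a$ spikes with the smallest $\nu(y(t)-z(t))$. If $\by$ is in their span, output the coefficients. They equal $\bx$ by injectivity. By part b), the selection contains the support of $\bx$ once $\theta-2n_br$ exceeds the valuations of all nonzero $c_P$ and $u(t)$. These numbers solve a nonsingular linear system whose size is polynomial in $p+\beta$. Their valuations, and hence the number of rounds, are therefore polynomially bounded. This proves i). Part ii) is reduced to i) in Appendix~\ref{app:round}.

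For the converse, the phases $\zeta^{\alpha t^r}$, $\alpha\in\F_p$, are constant on each of the $m=(p-1)/r$ cosets of the $r$th roots of unity in $\F_p^\times$. Thus any $m+2$ of them are dependent, and $m+2\le p$. If $2n_b\ge m+2$, this gives a dependence among at most $2n_b$ phases. If $2n_b\le m+1$, a nontrivial combination of $2n_b$ of them vanishes on $2n_b-1$ cosets. It is then a combination of $p-r(2n_b-1)\le2n_a$ spikes. In both cases, splitting the dependence in half gives the two vectors.
\end{IEEEproof}

\begin{cor}\label{cor:p0}
The spark of $\bD$ is at least $\lceil p/r\rceil+1$, with equality if $r$ divides $p-1$. Every $\bx$ with $2\norm{\bx}_0\le\lceil p/r\rceil$ is the unique solution of (P0), and can be recovered as in parts i) and ii) of Theorem~\ref{thm:main} without knowledge of $n_a$ and $n_b$.
\end{cor}

\begin{IEEEproof}
A dependence among $k_a$ spikes and $k_b\ge1$ phases forces $p-k_a\le r(k_b-1)$, and hence $r(k_a+k_b-1)\ge p$. The $m+2$ phases above show equality. Let $k=\lfloor\lceil p/r\rceil/2\rfloor$, so that $r(2k-1)<p$. If $\norm{\by}_0\le k$, then $\bx_a=\by$ and $\bx_b=\mathbf0$. Otherwise run the exact algorithm, within its time bound, for each pair with $n_a+n_b=k$ and $n_b\ge1$. All these pairs satisfy~\eqref{eq:cond}, one run succeeds, and any $k$-sparse solution is $\bx$. The reduction in Appendix~\ref{app:round} does not use $n_a$ or $n_b$.
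\end{IEEEproof}

\paragraph*{Interpretation of Theorem~\ref{thm:main}}
For fixed $r$, which is the regime $d=O(1/\sqrt M)$, neither uniqueness nor polynomial-time recovery at sparsity $\Theta(M)$ needs randomness. If $r$ grows and $\beta$ is polynomial in $p$, the running time is still polynomial in $N$. Three standard examples (cf.~\cite{bandeira}) show what the randomness in Theorem~\ref{thm:kdb} is needed for.

First, it is needed for BP. Let $m=\lceil\sqrt p\,\rceil$, let $I$ be an interval of length $m$, and put $y(t)=|I\cap(I+t)|$. This signal consists of at most $2m-1$ spikes, with $\ell_1$-norm $m^2$. Its coefficients in the Fourier basis, which is part of $\bB$, are nonnegative and sum to $\sqrt p\,y(0)=m\sqrt p<m^2$. Hence BP does not return the spikes.

Second, it is needed for stability. Let $\sqrt{3p}\le k\le p$, $\ell=\lceil2p/k\rceil$, and $m=\lfloor k/\ell\rfloor\ge\lfloor k^2/(3p)\rfloor$. The $m$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$ consists of at most $k$ spikes, one of height at least $1/k$. For $k/2\le|b|<p/2$, its Fourier coefficient at $b$ has modulus at most
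\[
p^{-1/2}\big(p/(2\ell|b|)\big)^m\le p^{-1/2}2^{-m}.
\]
Discarding these coefficients leaves at most $k$ sines. Thus two $k$-sparse vectors at distance at least $1/k$ have images within $2^{-m}$ of each other. At $k=\Theta(p)$, every decoder therefore needs a number of bits of precision at least linear in $p$. Part ii) shows that $O(p^4)$ extra bits suffice. We do not know the correct exponent.

Third, it is needed in square dimensions. If $M$ is an even power of a prime, the indicator of an additive subgroup of $\F_M$ of order $\sqrt M$ is both a sum of $\sqrt M$ spikes and a combination of $\sqrt M$ characters. Uniqueness then fails at sparsity $\sqrt M$.

\paragraph*{Dictionaries covered by the results}
For the $p+1$ MUBs, Corollary~\ref{cor:p0} gives the exact worst-case threshold $\norm{\bx}_0\le(p+1)/4$. The same threshold holds for the chirp sensing matrix of~\cite{applebaum}. For $p\ge5$ it also holds for the Alltop frame used in compressive radar~\cite{herman}, whose columns are, up to scalars, the chirps multiplied by $\zeta^{t^3}$.

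For general $r$, the rows of $\bB$ are the rows of the Fourier matrix of $\F_p^r$ indexed by the curve $(t,t^2,\dots,t^r)$. Hence any $r(2k-1)+1$ samples on this curve determine a function with $k$ nonzero Fourier coefficients. The coherence argument for this sampling set needs on the order of $r^2k^2$ samples~\cite{xu}.

\appendices

\section{Proof of Lemma~\ref{lem:lead}}\label{app:zeros}
Identify $f\in K^\Omega$ with its interpolation polynomial $\sum_{i<n}f[i]\,t^i$. Products are then taken modulo $\Pi(t)=\prod_{\omega\in\Omega}(t-\omega)$. The nodes are distinct modulo $p$, so their Vandermonde matrix is invertible over $\cO$, and $\nu(f)=\min_i\nu(f[i])$.

For a rational \emph{slope} $\sigma\ge0$, define
\[
\nu_\sigma(f)=\min_i\{\nu(f[i])-\sigma i\},
\]
so that $\nu_0=\nu$. If $\nu_\sigma(f)\ge\tau$, the \emph{digit} of $f$ at level $\tau$ is
\[
\dig f_{\sigma,\tau}=\sum_{i:\ \tau+\sigma i\in\Z}\overline{\varpi^{-\tau-\sigma i}f[i]}\;s^i\ \in\F_p[s].
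\]
The digit is additive in $f$, and it vanishes exactly when $\nu_\sigma(f)>\tau$.

At slope $1/j$, the valuations and the levels we use lie in $\frac1j\Z$. A digit at level $\tau$ then contains only exponents $i\equiv-j\tau\pmod j$. Each polynomial $q$ of degree less than $n$ with such exponents is the digit of its \emph{lift} $\sum_iq[i]\varpi^{\tau+i/j}t^i$.

For $j\ge1$ and $\alpha\in\F_p$, put
\[
\chi_\alpha(t)=\zeta^{\alpha t^j},\qquad E_\alpha(s)=\sum_{m<p}\frac{\alpha^ms^{jm}}{m!}.
\]

\begin{lem}\label{lem:mult}
If $\nu_{1/j}(f)\ge\tau$, then $\nu_{1/j}(\chi_\alpha f)\ge\tau$ and
\[
\dig{\chi_\alpha f}_{1/j,\tau}\equiv E_\alpha\,\dig f_{1/j,\tau}\pmod{s^n}.
\]
\end{lem}

\begin{IEEEproof}
The definitions of $\nu_\sigma$ and of digits make sense for polynomials of any degree. In $K[t]$, levels add and digits multiply. Reduction modulo $\Pi$ replaces a term $ct^i$ with $i\ge n$ by terms of lower degree whose coefficients have valuation at least $\nu(c)$. At a positive slope this strictly increases $\nu_\sigma$ of that term. Hence it truncates digits modulo $s^n$.

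By the binomial theorem, $\chi_\alpha=(1+\varpi)^{\alpha t^j}$ agrees on $\Omega$ with
\[
\sum_{m<p}\varpi^m\binom{\alpha t^j}{m}+\varpi^pw(t),\qquad w\in\cO[t],\ \deg w<n .
\]
The last term has $\nu_{1/j}\ge p-(p-1)/j>0$. For $m<p$, the polynomial $\binom{\alpha t^j}{m}$ lies in $\cO[t]$, has degree at most $jm$, and has coefficient $\alpha^m/m!$ at $t^{jm}$. The displayed polynomial therefore has $\nu_{1/j}\ge0$, with digit $E_\alpha$ at level zero.
\end{IEEEproof}

The next lemma is a confluent form of Prony's method over $\F_p$. Part b) is used in Appendix~\ref{app:pred}.

\begin{lem}\label{lem:prony}
Let $j\ge1$.

a) Let $m_\alpha\ge0$ be integers with $\sum m_\alpha\le m$, where $j(m-1)<p$. Let $q_\alpha\in\F_p[s]$ be not all zero, with $\deg q_\alpha\le j(m_\alpha-1)$. Then $\sum q_\alpha E_\alpha$ has a nonzero coefficient of index at most $j(m-1)$.

b) Suppose we are given integers $\kappa,g_\alpha,n'\ge0$ with $j(2\kappa-1)<n'\le p$, a residue class modulo $j$, and a polynomial $w$ with exponents in that class. In time polynomial in $p$, one can find integers $\kappa_\alpha$ and polynomials $q_\alpha$ with exponents in that class such that
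\begin{equation}\label{eq:fit}
\begin{gathered}
\kappa_\alpha\ge g_\alpha,\quad\sum\kappa_\alpha\le\kappa,\quad
\deg q_\alpha\le j(\kappa_\alpha+g_\alpha-1),\\
\sum q_\alpha E_\alpha\equiv w\pmod{s^{n'}},
\end{gathered}
\end{equation}
or decide that none exist.
\end{lem}

\begin{IEEEproof}
Multiplication by $E_\alpha$ preserves exponent classes modulo $j$. In both parts we may thus work in one class $\rho\in\{0,\dots,j-1\}$. Let $\epsilon=0$ if $\rho=0$, and $\epsilon=1$ otherwise. Write
\[
q_\alpha=s^\rho\sum_{l<\lambda_\alpha}q_{\alpha,l}s^{jl}
\]
with $\lambda_\alpha\ge0$ minimal. The bound $\deg q_\alpha\le j(m_\alpha-1)$ is equivalent to $\lambda_\alpha\le(m_\alpha-\epsilon)_+$. Consider
\[
G(X)=\sum_{\alpha,l}\frac{l!\,q_{\alpha,l}}{(X-\alpha)^{l+1}}=\sum_{i\ge0}G_iX^{-i-1}.
\]
All $l$ that occur are less than $p$, so the reduced denominator of $G$ is $\prod(X-\alpha)^{\lambda_\alpha}$. For $i<p$, the number $G_i=\sum_{\alpha,l}l!\,q_{\alpha,l}\binom il\alpha^{i-l}$ is $i!$ times the coefficient of $s^{\rho+ji}$ in $\sum q_\alpha E_\alpha$.

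In a), $G$ is a nonzero proper rational function whose denominator has degree at most $m-\epsilon$. Hence $G_i\ne0$ for some $i\le m-\epsilon-1$. For this $i$ we have $\rho+ji\le j(m-1)$.

In b), suppose that a solution exists. Since $n'>j(2\kappa-1)$, the polynomial $w$ reveals the first $(2\kappa-\epsilon)_+$ coefficients $G_i$. Put $\gamma_\alpha=(2g_\alpha-\epsilon)_+$ and $e_\alpha=(\lambda_\alpha-\gamma_\alpha)_+$. From $\lambda_\alpha\le(\kappa_\alpha+g_\alpha-\epsilon)_+$ and $g_\alpha\le\kappa_\alpha$ we get $\gamma_\alpha+2e_\alpha\le(2\kappa_\alpha-\epsilon)_+$, and so
\[
\sum\gamma_\alpha+2\sum e_\alpha\le(2\kappa-\epsilon)_+ .
\]
We therefore know at least the first $2\sum e_\alpha$ coefficients of the proper part of $G\prod(X-\alpha)^{\gamma_\alpha}$. Its denominator is $\prod(X-\alpha)^{e_\alpha}$.

The Berlekamp--Massey algorithm~\cite{massey} finds a denominator of degree $e$ from $2e$ or more initial coefficients, so it yields the $e_\alpha$. The numbers $q_{\alpha,l}$ with $l<\gamma_\alpha+e_\alpha$ then solve a linear system. The solution is unique because at least $\sum(\gamma_\alpha+e_\alpha)$ coefficients of $G$ are known. Finally, test the candidate against~\eqref{eq:fit}, using the least possible $\kappa_\alpha$. If any step fails, no solution exists.
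\end{IEEEproof}

Now let $f$ be a $k$-term sum of degree $j\ge1$. Grouping its terms by their coefficient of $t^j$ gives
\begin{equation}\label{eq:split}
f=\sum_{\alpha\in\F_p}\chi_\alpha f_\alpha ,
\end{equation}
where $f_\alpha$ has degree $j-1$ and exactly $k_\alpha$ nonzero terms, with $\sum k_\alpha\le k$. We prove the following by induction on $j\ge0$.

\emph{Claim:} Let $f$ be a nontrivial $k$-term sum of degree $j$, with $j(k-1)<n$. Then $f\ne0$ on $\Omega$. For each $\sigma\ge0$ with $j\sigma<1$, the digit of $f$ at slope $\sigma$ and level $\nu_\sigma(f)$ has degree at most $j(k-1)$. If $j\ge1$, then also
\begin{equation}\label{eq:nocancel}
\nu_{1/j}(f)=\min_\alpha\nu_{1/j}(f_\alpha).
\end{equation}

For $j=0$, $f$ is a nonzero constant. For $j\ge1$, let $\tau$ be the right-hand side of~\eqref{eq:nocancel}, which is finite by induction. The digits $q_\alpha=\dig{f_\alpha}_{1/j,\tau}$ are not all zero. By induction, each nonzero one has degree at most $(j-1)(k_\alpha-1)\le j(k_\alpha-1)$.

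By Lemmas~\ref{lem:mult} and~\ref{lem:prony}a), $\nu_{1/j}(f)\ge\tau$, and $\dig f_{1/j,\tau}$ has a nonzero coefficient at some index $i_0\le j(k-1)<n$. This proves $f\ne0$ and~\eqref{eq:nocancel}. For $i>i_0$ and $\sigma<1/j$,
\begin{align*}
\nu(f[i])-\sigma i&\ge\tau+(1/j-\sigma)i\\
&>\tau+(1/j-\sigma)i_0=\nu(f[i_0])-\sigma i_0 .
\end{align*}
Thus no index above $i_0$ contributes to the leading digit at slope $\sigma$, and the claim follows. Lemma~\ref{lem:lead} is the case $j=r$, $\sigma=0$.

\section{Proof of Lemma~\ref{lem:pred}}\label{app:pred}
We construct procedures $\mathrm{Pred}_j(z,\sigma,\theta)$ for $0\le j\le r$ by induction on $j$. The input consists of $z\in K^\Omega$ and rationals $\sigma\ge0$ and $\theta$, with $j\sigma<1$. Call a pair $(f,k)$, $k\ge0$, \emph{compatible} with the input if $f$ is a $k$-term sum of degree $j$, $j(2k-1)<n$, and $\nu_\sigma(f-z)\ge\theta$.

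The output is a function $h$ and an integer $g\ge0$ with two guarantees.
\begin{enumerate}
\item[(G1)] For every input, $\nu_\sigma(h-z)\ge\theta$.
\item[(G2)] For every compatible $(f,k)$, we have $g\le k$ and
\[
\deg\dig{f-h}_{\sigma,\theta}\le j(k+g-1).
\]
If $k=0$, this digit is zero.
\end{enumerate}
The procedure is not told $k$. This matters because there are exponentially many possibilities for the numbers $(k_\alpha)$ in~\eqref{eq:split}. The lower bounds $g$ take their place.

The procedure first produces $g$ and a function $h^\circ$. It then sets $h[i]=h^\circ[i]$ if $\nu(h^\circ[i]-z[i])\ge\theta+\sigma i$, and $h[i]=z[i]$ otherwise. This ensures (G1). If $(f,k)$ is compatible and
\begin{equation}\label{eq:goal}
\nu(f[i]-h^\circ[i])>\theta+\sigma i,
\end{equation}
then $h[i]=h^\circ[i]$, and $s^i$ is absent from $\dig{f-h}_{\sigma,\theta}$. For (G2) it thus suffices to prove $g\le k$ and~\eqref{eq:goal} for all $i>j(k+g-1)$, and for all $i$ when $k=0$.

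\paragraph*{Degree zero}
Take $(h^\circ,g)=(0,0)$ if $\nu(z[0])\ge\theta$, and $(h^\circ,g)=(z[0],1)$ otherwise. A compatible $f$ is constant, so~\eqref{eq:goal} holds for $i>0$. If $k=0$, then $f=0$, the first case applies, and $f=h^\circ$.

\paragraph*{Degree $j\ge1$}
We try to compute the components $f_\alpha$ in~\eqref{eq:split} digit by digit at slope $1/j$. Put
\[
L(\tau)=\frac{\theta-\tau}{1/j-\sigma},
\]
so that
\begin{equation}\label{eq:cross}
(\theta+\sigma i)-(\tau+i/j)=(1/j-\sigma)\,(L(\tau)-i).
\end{equation}
At level $\tau$, the coefficients of $z$ with $i<L(\tau)$ are thus reliable. Their number decreases as $\tau$ grows.

For a guess $\kappa\ge0$ with $j(2\kappa-1)<n$, define $\mathrm{Run}(\kappa)$ as follows. Start with $z_\alpha=0$ for all $\alpha$ and with
\[
\tau=\tau_0=\lfloor\min\{\nu_\sigma(z),\theta\}\rfloor-n .
\]
While $L(\tau)>j(2\kappa-1)$, perform the following pass.
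\begin{enumerate}
\item[1)] For all $\alpha$, compute $(h_\alpha,g_\alpha)=\mathrm{Pred}_{j-1}(z_\alpha,1/j,\tau)$.
\item[2)] Let $n'$ be the number of integers $i$ with $0\le i<\min\{L(\tau),n\}$. Obtain $v$ from $z-\sum\chi_\alpha h_\alpha$ by deleting all coefficients of index at least $n'$. Abort if $\nu_{1/j}(v)<\tau$. Otherwise put $w=\dig v_{1/j,\tau}$.
\item[3)] Solve~\eqref{eq:fit} in the exponent class $-j\tau$ by Lemma~\ref{lem:prony}b), which applies since $n'>j(2\kappa-1)$. Abort if there is no solution.
\item[4)] Replace each $z_\alpha$ by $h_\alpha$ plus the lift of $q_\alpha$ at level $\tau$. Increase $\tau$ by $1/j$.
\end{enumerate}
Let $g$ be the least guess whose run does not abort, and let $h^\circ=\sum\chi_\alpha z_\alpha$ at the end of that run. If all runs abort, take $(h^\circ,g)=(z,0)$.

\paragraph*{Correctness}
Fix a compatible $(f,k)$ and a guess $\kappa\le k$. Say that the run is \emph{accurate at $\tau$} if, when it reaches $\tau$,
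\[
\nu_{1/j}(f_\alpha-z_\alpha)\ge\tau\quad\text{for all }\alpha .
\]
It is accurate at $\tau_0$, because~\eqref{eq:nocancel} gives
\[
\nu_{1/j}(f_\alpha)\ge\nu_{1/j}(f)\ge\nu_\sigma(f)-n\ge\tau_0 .
\]

Suppose that the run is accurate at $\tau$ and performs a pass. Then $(f_\alpha,k_\alpha)$ is compatible with the corresponding call in step 1. By induction, $g_\alpha\le k_\alpha$, and the digits $q^*_\alpha=\dig{f_\alpha-h_\alpha}_{1/j,\tau}$ are defined and satisfy
\begin{equation}\label{eq:true}
\deg q_\alpha^*\le j(k_\alpha+g_\alpha-1).
\end{equation}
By~\eqref{eq:cross}, $\nu((z-f)[i])>\tau+i/j$ for $i<n'$. Lemma~\ref{lem:mult} now shows that step 2 does not abort and that
\begin{equation}\label{eq:data}
w\equiv\sum q_\alpha^*E_\alpha\pmod{s^{n'}} .
\end{equation}
We draw two conclusions.

First, if $\kappa=k$, then $(k_\alpha,q^*_\alpha)$ solves~\eqref{eq:fit}. Hence step 3 does not abort.

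Second, suppose that step 3 returns a solution and that
\begin{equation}\label{eq:safe}
L(\tau)>j(k+\kappa-1).
\end{equation}
Since $g_\alpha\le\min\{k_\alpha,\kappa_\alpha\}$, it follows from~\eqref{eq:fit} and~\eqref{eq:true} that
\[
\deg(q_\alpha-q^*_\alpha)\le j(k_\alpha+\kappa_\alpha-1).
\]
By~\eqref{eq:data}, $\sum(q_\alpha-q_\alpha^*)E_\alpha$ vanishes modulo $s^{n'}$. Also $n'>j(k+\kappa-1)$, by~\eqref{eq:safe} and $j(2k-1)<n$. Lemma~\ref{lem:prony}a) forces $q_\alpha=q_\alpha^*$ for all $\alpha$. Step 4 then removes the digit of $f_\alpha-h_\alpha$ at level $\tau$, and the run is accurate at $\tau+1/j$.

For $\kappa=k$, condition~\eqref{eq:safe} holds in every pass. So $\mathrm{Run}(k)$ does not abort and is accurate to the end. In particular $g\le k$.

Now consider $\mathrm{Run}(g)$. Let $\tau^*$ be its first level with $L(\tau^*)\le j(k+g-1)$. Such a level is reached, because the run ends with $L(\tau)\le j(2g-1)$. By the second conclusion, the run is accurate at $\tau^*$.

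Later passes may choose wrong digits. However, by (G1) and the definition of the lift, they change each $z_\alpha$ only by terms with $\nu_{1/j}\ge\tau^*$. Lemma~\ref{lem:mult} therefore gives $\nu_{1/j}(f-h^\circ)\ge\tau^*$. For $i>j(k+g-1)\ge L(\tau^*)$, we obtain from~\eqref{eq:cross} that
\[
\nu(f[i]-h^\circ[i])\ge\tau^*+i/j>\theta+\sigma i .
\]
This is~\eqref{eq:goal}, and for $k=0$ it covers all $i\ge0$. The induction is complete.

\paragraph*{Conclusion of the proof}
Part a) of Lemma~\ref{lem:pred} follows from (G1) and (G2) for $\mathrm{Pred}_r(z,0,\theta)$.

For part b), perform $\mathrm{Run}(k)$ with $j=r$ and $\sigma=0$. It is accurate at its final level, which is at least $\theta-2k+1$. Since $\nu\ge\nu_{1/j}$, we get $\nu(f_\alpha-z_\alpha)\ge\theta-2k$ for all $\alpha$. Each $f_\alpha$ is a $k$-term sum of degree $r-1$, so we can repeat with input $z_\alpha$ and threshold $\theta-2k$. After $r$ stages, and at most $rp^{r-1}$ runs, the components are the constants $c_P$. We take $\hat c_P$ to be the constant coefficient of the corresponding approximation.

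It remains to bound the running time. All calls made in step 1 have $\nu_{1/j}(z_\alpha)\ge\tau_0$ and $\tau_0\le\tau<\theta+1$. The range of levels thus grows by at most $n+2$ at each depth of the recursion. All levels are therefore polynomially bounded in $p+\beta+|\theta|$.

After step 4 we may truncate the $\varpi$-adic expansion of $z_\alpha[i]$, dropping the exponents that are at least $\tau+i/j$ for the new $\tau$. This changes $z_\alpha$ by a term with $\nu_{1/j}\ge\tau$ and does not affect the proof. All numbers then have polynomial length. Each call tries at most $n+1$ guesses, with polynomially many passes per guess and $p$ recursive calls per pass. The recursion has depth $r$, so the total time is $(p+\beta+|\theta|)^{O(r)}$.

\section{Proof of Part ii) of Theorem~\ref{thm:main}}\label{app:round}
Let $\by=\bD_\Omega\bx$. Let $\mathbf S$ consist of the $k<n$ independent columns of $\bD_\Omega$ used by $\bx$, rescaled so that every entry is zero or a power of $\zeta$. Without knowing $\mathbf S$, we compute a vector $\by'\in K^\Omega$ that is close to $\by$ and lies exactly in the range of $\mathbf S$.

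A vector $\mathbf v$ is in this range if and only if all minors of order $k+1$ of $[\mathbf S\ \ \mathbf v]$ vanish. Each such equation has the form
\begin{equation}\label{eq:rel}
\sum_{t\in\Omega,\,m\in\F_p}b_{t,m}\zeta^mv_t=0,\qquad b_{t,m}\in\Z,\quad\sum|b_{t,m}|\le p! .
\end{equation}

We use the following result~\cite[Prop.~1.39]{lll}. Given rationals $\xi_1,\dots,\xi_J$ and $0<\eta<1$, one can find in polynomial time integers $Z_1,\dots,Z_J$ and $q$ with $|Z_i-q\xi_i|\le\eta$ and $1\le q\le2^{J(J+1)/4}\eta^{-J}$.

Take $J=np$ and $\eta=1/(4\,p!)$, and put
\[
Q=2^{J^2}\eta^{-J}=2^{O(p^4)},\qquad\Lambda=\eta/(2Q\delta).
\]
From $\tilde\by$, compute rationals $\xi_{t,l}$ within $2\Lambda\delta$ of $\Lambda\operatorname{Re}(\zeta^ly_t)$, for $t\in\Omega$ and $l\in\F_p$. The cited result gives integers $Z_{t,l}$ and $1\le q\le Q$ with
\begin{equation}\label{eq:dio}
|Z_{t,l}-q\Lambda\operatorname{Re}(\zeta^ly_t)|\le2\eta .
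\end{equation}
Define
\[
y'_t=\frac{2}{pq\Lambda}\sum_{l\in\F_p}Z_{t,l}\,\zeta^{-l}\in K .
\]

Multiply~\eqref{eq:rel} for $\mathbf v=\by$ by $\zeta^l$ and take real parts. By~\eqref{eq:dio}, the integer $\sum_{t,m}b_{t,m}Z_{t,m+l}$ has modulus at most $2\eta\,p!=1/2$, so it is zero. Multiplying by $\zeta^{-l}$ and summing over $l$ shows that $\by'$ satisfies~\eqref{eq:rel}. Hence $\by'=\bD_\Omega\hat\bx$ with $\operatorname{supp}\hat\bx\subseteq\operatorname{supp}\bx$. Since $\by'$ has polynomial length, part i) computes $\hat\bx$ in the stated time.

As $p$ is odd, $\sum_l\operatorname{Re}(\zeta^ly_t)\zeta^{-l}=py_t/2$. Thus~\eqref{eq:dio} gives
\[
\norm{\by'-\by}_\infty\le4\eta/\Lambda=8Q\delta .
\]
Choose a nonsingular $k\times k$ submatrix of $\mathbf S$. Its determinant is a nonzero element of $\Z[\zeta]$ whose $p-1$ conjugates have modulus at most $p!$. Their product is a nonzero integer, so the determinant has modulus at least $(p!)^{2-p}$. Cramer's rule now yields
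\[
\norm{\hat\bx-\bx}_\infty\le p^{3/2}(p!)^{p-1}\,8Q\delta=2^{O(p^4)}\delta .
\]

\end{document}
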